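# Architecture Discovery in Convolutional Gaussian Processes: A Sharp Threshold for Sums of Periodic RBF Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional kernel can be added to an unstructured one, in the hope that the marginal likelihood will reveal how much of the signal is convolutional. We determine what this procedure does in the large data limit. Our setting is regression with known Gaussian noise, a positive Hölder input density and fixed patch weights. The base kernels are periodic RBFs, whose variances and lengthscales are optimised globally over a polynomial range.

Suppose that the convolutional part of the truth has finite smoothness $\beta_1$ on patches of $E$ pixels, and that the remainder has smoothness $\beta_2$ on all $D$ pixels. If $\beta_1/E>\beta_2/D$, the convolutional component recovers the convolutional part. If $\beta_1/E<\beta_2/D$, its variance and posterior mean tend to zero, and the unstructured component takes the whole signal. The second case includes exactly convolutional truths, for which the superfluous kernel also raises the log marginal likelihood by a power of the sample size.

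These results extend to nested families of architectures in which one layer of the truth is strictly the hardest to learn. The sum predicts with the minimax exponent of that layer, and the complexity penalties of the fitted kernels consistently identify it.

## 1 Introduction

An attraction of Gaussian processes (GPs) is that the structure of a model can be learned with the same objective as its other hyperparameters. Van der Wilk, Rasmussen and Hensman [1] applied this idea to convolutions. Since convolutional kernels are not universal, they added an RBF kernel on the whole image and let the marginal likelihood weigh the two. On MNIST, the fitted variances of 14.3 and 0.011 were taken to show that most of the signal is convolutional. The improvement over the convolutional kernel alone was taken to show that some of it is not. The wider aim was automatic architecture discovery, which also motivates work on additive models [2], kernel search [3] and learned invariances [4].

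Here we ask whether such conclusions become reliable with enough data. We study regression with periodic RBF base kernels and a truth of finite smoothness, and find that both can fail. If the truth is exactly convolutional, the convolutional variance tends to zero while the RBF takes the signal. The RBF also improves the marginal likelihood and, for uniform inputs and a power-law spectrum, the test error. We locate the threshold between this behaviour and correct attribution.

The fitted model does contain the information that was wanted. For a patch response with a power-law spectrum, a single fit with several nested patch sizes identifies the true one: it is the kernel that carries almost all of the complexity penalty.

## 2 Background

### 2.1 Convolutional kernels

Images are points of the torus $\mathbb T^D=(\mathbb R/\mathbb Z)^D$, and $\|\cdot\|$ is the Lebesgue $L^2$ norm for functions and the operator norm for matrices. The Fourier mode $\mathbf n\in\mathbb Z^D$ has *frequency* $\omega=|\mathbf n|$. We write $h_\omega$, $h_{\le\rho}$ and $h_{>\rho}$ for the parts of a function at the indicated frequencies.

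The weighted convolutional GP of [1] is $\mathcal Cg$, where
$$(\mathcal Cg)(\mathbf x)=\sum_p w_p\,g(\mathbf x^{[p]})$$
and $g$ is a GP on patches of $E$ pixels. The patches may overlap, and we fix the weights $\mathbf w\neq0$. We give $g$ a periodised RBF kernel, whose eigenvalues are $\theta\exp(-\ell^2\omega^2)$. The covariance operator on images is then
$$T=\theta\exp(-\ell^2\omega^2)\,B,\qquad B=\mathcal C\mathcal C^*. \tag{1}$$

Only a few properties of $B$ matter. We call a positive semidefinite operator $B$ an *architecture of dimension $E$* if it preserves frequencies and its range $V$ is closed, with the following properties. Here $\Pi$ is the projection onto $V$, and $V(\rho)$ is the part of $V$ with frequencies at most $\rho$.

- **(A1)** $c\,\Pi\preceq B\preceq C\,\Pi$ for some $c,C>0$.
- **(A2)** $\dim V(\rho)\sim\nu\rho^E$ for some $\nu>0$.
- **(A3)** $\|h\|_\infty^2\le C(1+\rho)^E\|h\|^2$ for $h\in V(\rho)$.

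Every weighted convolution is an architecture (appendix A). So is the ordinary RBF, with $B=I$ and $E=D$.

### 2.2 The marginal likelihood

For a kernel matrix $\mathbf K$ and unit noise variance, $-2\log p(\mathbf y)$ equals $\mathbf y^\top(\mathbf I+\mathbf K)^{-1}\mathbf y+\log\det(\mathbf I+\mathbf K)$ up to a constant. We define the *complexity penalty*
$$\Psi(\mathbf K)=\log\det(\mathbf I+\mathbf K)-\operatorname{tr}\big[\mathbf K(\mathbf I+\mathbf K)^{-1}\big]. \tag{2}$$
It equals $2\,\mathrm{KL}[\mathcal N(0,\mathbf I)\,\|\,\mathcal N(0,\mathbf I+\mathbf K)]$, the expected price of using the kernel on pure noise.

### 2.3 Additive GPs

It is known that the components of a sum can be hard to interpret. Lu et al. [5] point out that additive decompositions are not identifiable, show numerically that one term can absorb another, and orthogonalise the kernels in response. Chen et al. [6] prove non-identifiability of the weights in sums of Matérn kernels. Neither determines which decomposition the marginal likelihood selects.

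Hierarchical priors on RBF hyperparameters give nearly minimax rates [7]. Yang and Tokdar [8] prove this for sums, where the hardest component sets the rate, and our Theorem 1(a) is a counterpart for optimised hyperparameters. General theory for such empirical Bayes procedures is given in [9]. Our separation of the objective into a mean and a fluctuation is standard in that literature [10].

The closest analysis is by Hadji and Szabó [11]. They tune one parameter of a single RBF-like prior in the white noise model, and find logarithmic oversmoothing. A related logarithmic cost drives our results, once several kernels with free variances and lengthscales can share the signal.

## 3 What the marginal likelihood discovers

**Model.** Take architectures with nested ranges $V_1\subset\dots\subset V_J$ and dimensions $1\le E_1<\dots<E_J$. An example is a sequence of growing patches with the same positions and weights, followed by the RBF. The kernel is $k=\sum_jk_j$, where $k_j$ has the form (1) with its own $\theta_j$ and $\ell_j$.

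We observe $y_i=f_0(\mathbf x_i)+\xi_i$ for $i=1,\dots,N$, with independent standard Gaussian noise and a fixed $f_0\in V_J$. The inputs are independent draws from a positive Hölder continuous density $\mu$, so pixels may be dependent.

For any fixed $A\ge1$, the hyperparameters range over
$$\Gamma=\{0\le\theta_j\le N^A,\ \ N^{-A}\le\ell_j\le N^A\}.$$
We take any point of $\Gamma$ whose log marginal likelihood is within $N^{o(1)}$ of the maximum. At that point, component $j$ has kernel matrix $\mathbf K_j$, prior variance $v_j=\int k_j(\mathbf x,\mathbf x)\,\mathrm d\mathbf x$ and posterior mean $\hat f_j$. We put $\hat f=\sum_j\hat f_j$.

**The bottleneck.** The projections $Q_j=\Pi_j-\Pi_{j-1}$, with $\Pi_0=0$, split $f_0$ into *layers*. We assume that one layer $b$, the *bottleneck*, is strictly the hardest to learn. That is, writing $E=E_b$, there is a $\beta>0$ such that
$$\|(Q_bf_0)_{>\rho}\|=\rho^{-\beta+o(1)},\qquad \|(Q_jf_0)_{>\rho}\|=O(\rho^{-\beta_j})\ \text{ with }\ \frac{\beta_j}{E_j}>\frac\beta E\quad(j\ne b). \tag{3}$$
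The other layers may be zero. We set $q=E_b/E_{b+1}$ if $b<J$, and $q=0$ if $b=J$. All limits below are in probability as $N\to\infty$.

### 3.1 Which kernel receives the signal?

**Theorem 1.** *In the model above, assume (3).*

*(a) The prediction error satisfies $\|\hat f-f_0\|^2\le N^{-2\beta/(2\beta+E)+o(1)}$.*

*(b) If $b<J$, the bottleneck component vanishes. Both $v_b$ and $\|\hat f_b\|^2$ equal $N^{-2\beta q/(2\beta+E)+o(1)}$.*

*(c) If $b=J$ and $B_J=\Pi_J$, as for the RBF, then $\hat f_J\to Q_Jf_0$ and $\sum_{j<J}\hat f_j\to\Pi_{J-1}f_0$ in $L^2$.*

*(d) The complexity penalties identify the bottleneck: $\Psi(\mathbf K_j)/\Psi(\mathbf K_b)\to0$ for every $j\ne b$.*

The exponent in (a) is the minimax one for a $\beta$-smooth function of $E$ variables [12]. For the two-kernel sum of [1], the theorem gives a sharp threshold.

**Corollary.** *In the same model, let $k=k_{conv}+k_{rbf}$, with patches of $E<D$ pixels, and let $\Pi$ project onto the convolutional functions. Suppose that the tail norms of $\Pi f_0$ and $f_0-\Pi f_0$ are $\rho^{-\beta_1+o(1)}$ and $\rho^{-\beta_2+o(1)}$, with $\beta_1,\beta_2>0$. A zero remainder counts as $\beta_2=\infty$.*

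- *If $\beta_1/E>\beta_2/D$, then $(\hat f_{conv},\hat f_{rbf})\to(\Pi f_0,\ f_0-\Pi f_0)$.*
- *If $\beta_1/E<\beta_2/D$, then $(\hat f_{conv},\hat f_{rbf})\to(0,\ f_0)$ and $v_{conv}/v_{rbf}\to0$.*

**Why the attribution reverses.** An RBF that resolves frequencies up to $r$ in dimension $E$ pays a penalty of order $r^E\log(N\theta)$. Its amplitude $\theta$ must be large enough for the low frequencies, which hold nearly all of the signal, but it is paid for on all $r^E$ modes. A larger architecture can take over the few low frequencies cheaply, which lets the bottleneck kernel lower its amplitude. That kernel keeps almost all the fitted modes and almost none of the variance.

**Illustration: finding the patch size.** Let $f_0=\mathcal Cg_0$, using the $b$th of several nested patch sizes. Let the Fourier coefficients of $g_0$ have modulus $(1+|\mathbf n|)^{-\beta-E/2}$. Then (3) holds with bottleneck $b$ (appendix A). If any larger architecture is in the sum, the variance of the true one tends to zero. In contrast, $\arg\max_j\Psi(\mathbf K_j)$ is the true patch size with probability tending to one.

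### 3.2 Does a better fit show that convolution is insufficient?

One might instead fit the model with and without the larger architectures and compare the results.

**Theorem 2.** *Assume (3), with $b<J$ and $f_0\in V_b$, so that the kernels after $b$ are not needed to represent the truth.*

*(a) Including them raises the maximised log marginal likelihood by $N^{E/(2\beta+E)+o(1)}$.*

*(b) Suppose also that $\mu$ is uniform and $\|(Q_bf_0)_{>\rho}\|^2\sim a\rho^{-2\beta}$ for some $a>0$. Then including them multiplies the test error $\|\hat f-f_0\|^2$ by a factor tending to*
$$\Big(1-\frac{E_b}{E_{b+1}}\Big)^{2\beta/(2\beta+E)}<1 .$$

Neither improvement is therefore sufficient evidence of non-convolutional structure. A correction of order $\log N$ for the extra hyperparameters, such as BIC, does not change the preference.

## 4 Conclusion

For nested architectures with periodic RBF base kernels and a unique bottleneck, the marginal likelihood gives good predictions and reveals the bottleneck through the complexity penalty. The fitted variances hide it whenever a larger architecture is available.

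These results are asymptotic and concern near-global optima. They do not say that the MNIST fit of [1] is in this regime. Classification, learned patch weights or noise, and the boundary case $\beta_1/E=\beta_2/D$ are not covered.

## References

[1] M. van der Wilk, C. E. Rasmussen and J. Hensman. Convolutional Gaussian processes. NIPS, 2017.

[2] D. Duvenaud, H. Nickisch and C. E. Rasmussen. Additive Gaussian processes. NIPS, 2011.

[3] D. Duvenaud, J. R. Lloyd, R. Grosse, J. B. Tenenbaum and Z. Ghahramani. Structure discovery in nonparametric regression through compositional kernel search. ICML, 2013.

[4] M. van der Wilk, M. Bauer, S. T. John and J. Hensman. Learning invariances using the marginal likelihood. NeurIPS, 2018.

[5] X. Lu, A. Boukouvalas and J. Hensman. Additive Gaussian processes revisited. ICML, 2022.

[6] J. Chen, W. Mu, Y. Li and D. Li. On the identifiability and interpretability of Gaussian process models. arXiv:2310.17023.

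[7] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. Ann. Statist., 2009.

[8] Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. Ann. Statist., 2015.

[9] J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. Ann. Statist., 2017.

[10] S. Sniekers and A. van der Vaart. Adaptive Bayesian credible sets in regression with a Gaussian process prior. arXiv:1504.07972.

[11] A. Hadji and B. Szabó. Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? arXiv:1904.01383.

[12] C. J. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist., 1982.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

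[14] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

## A Convolutional kernels are architectures

**Claim 1.** *$B=\mathcal C\mathcal C^*$ is an architecture of dimension $E$.*

*Proof.* Placing a patch mode $\mathbf n\in\mathbb Z^E$ in the image pads it with zeros, so $\mathcal C$ preserves frequencies. For nonzero $\mathbf n$ and $\mathbf n'$, the corresponding entry of $\mathcal C^*\mathcal C$ vanishes unless the two patterns are translates on the pixel grid. If they are, the shift $\delta$ is unique and the entry is $\sum_pw_pw_{p+\delta}$, with $\mathbf w$ extended by zero. The zero mode forms a block of its own.

Thus $\mathcal C^*\mathcal C$ is block diagonal with finitely many distinct blocks. Its nonzero spectrum is a finite set, which gives closed range and (A1). A mode with no zero entry forms a $1\times1$ block equal to $|\mathbf w|^2$. All but $O(\rho^{E-1})$ of the modes up to frequency $\rho$ are of this kind, which gives (A2).

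Finally, any $h\in V(\rho)$ is $\mathcal Cg$ for some $g=g_{\le\rho}$ with $\|g\|\le C\|h\|$. Cauchy–Schwarz on the Fourier series of $g$ gives (A3). ∎

In the illustration of section 3.1, the modes with no zero entry involve $E$ pixels, so their images lie in layer $b$. They contribute $(a+o(1))\rho^{-2\beta}$ to the squared tail of $f_0$, for some $a>0$. All other modes contribute $O(\rho^{-2\beta-1})$. This verifies (3), with $\beta_j=\beta$ for $j<b$, and also the tail condition of Theorem 2(b).

## B Removing the randomness

### B.1 Notation

Put
$$\kappa=2\beta/E,\qquad m=N^{1/(1+\kappa)},\qquad u=\kappa(1-q),\qquad\chi=\frac{2\nu_b}{E+2}.$$
For a small fixed $\eta>0$, define the frequencies
$$L_j=m^{(1-\eta)/E_j},\qquad U_j=m^{(1+\eta)/E_j},$$
and the space $\mathcal S=\sum_jV_j(U_j)$. We take $\eta$ small enough that:

- $\eta<\min\{1/2,\ \kappa/2,\ 1/(2\kappa),\ 1-q\}$;
- each $U_{j+1}/L_j$ is a negative power of $m$;
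- $2\beta_j(1-\eta)/E_j>\kappa$ for $j\ne b$.

We set $U_{J+1}=-1$, so that a tail above a multiple of $U_{J+1}$ is the whole function.

Constants $c,C>0$ do not depend on $\eta$, $N$ or the hyperparameters. Statements hold for large $N$, and $o(1)$ terms may depend on $\eta$.

A number is *negligible*, written $\mathrm{neg}$, if it is $O(m^{1-\delta})$ for some $\delta=\delta(\eta)>0$. A function $h$ is negligible if $N\|h\|^2$ is. By Cauchy–Schwarz, if $N\|h\|^2\le m^{1+o(1)}$, then adding a negligible function changes $N\|h\|_\mu^2$ negligibly, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. By (3),
$$(Q_bf_0)_{>U_b}\quad\text{and}\quad(Q_jf_0)_{>L_j}\ \ (j\ne b)\quad\text{are negligible.} \tag{4}$$

Let $\sigma_j(\omega)=N\theta_j\exp(-\ell_j^2\omega^2)$. By (A1), the RKHS norm of $k_j$ satisfies, for $h\in V_j$ and $\rho\ge0$,
$$\|h\|_j^2\asymp N\sum_\omega\frac{\|h_\omega\|^2}{\sigma_j(\omega)},\qquad\text{so that}\qquad N\|h_{\ge\rho}\|^2\le C\sigma_j(\rho)\|h\|_j^2. \tag{5}$$

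Write $\mathbf K=\sum_j\mathbf K_j$, $\mathbf f=(f_0(\mathbf x_i))_i$ and $\boldsymbol\alpha=(\mathbf I+\mathbf K)^{-1}\mathbf f$. The kernel ridge identity gives
$$F:=\mathbf f^\top\boldsymbol\alpha=\min_{h_1,\dots,h_J}\ \sum_i\Big(f_0-\sum_jh_j\Big)(\mathbf x_i)^2+\sum_j\|h_j\|_j^2. \tag{6}$$
The minimisers are the noise-free fits $\tilde f_j=k_j(\cdot,X)\boldsymbol\alpha$, and their residual vector is $\boldsymbol\alpha$. We also put
$$\mathbf S=\mathbf K(\mathbf I+\mathbf K)^{-1},\qquad\Delta=\operatorname{tr}\mathbf S^2,\qquad\Psi=\Psi(\mathbf K),\qquad R=F+\Psi .$$

We have $\Psi=\operatorname{tr}\psi(\mathbf K)$ with $\psi(t)=\log(1+t)-t/(1+t)$. This function is increasing and satisfies
$$\tfrac12\big(\tfrac t{1+t}\big)^2\le\psi(t)\le\tfrac12t^2,\qquad\psi(\lambda t)\le\lambda^2\psi(t)\quad(\lambda\ge1).$$
Hence $\Delta\le2\Psi$. Both $\Delta$ and $\Psi$ are monotone in $\mathbf K$, and
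$$\Psi(\mathbf K+\mathbf K')\le\Psi(\mathbf K)+\log\det(\mathbf I+\mathbf K'),\qquad\Psi(\mathbf K+\mathbf K')\le8\Psi(\mathbf K)+8\Psi(\mathbf K'). \tag{7}$$
The first bound holds because the log determinant in (2) is subadditive and the trace is monotone. The second follows from Weyl's inequality $\lambda_{2i-1}(\mathbf K+\mathbf K')\le\lambda_i(\mathbf K)+\lambda_i(\mathbf K')$.

Superscripts "in" and "out" denote the parts of $k_j$ at frequencies $\le U_j$ and $>U_j$, or the sums of these parts over $j$. Finally, $\mathbf G_{j,\rho}$ is the kernel matrix of the projection onto $V_j(\rho)$.

### B.2 Inputs and noise

**Claim 2.** *With probability tending to one, $|\mathbf f|\le N$ and the following hold.*

*(i) For all $h\in\mathcal S$, $\sum_ih(\mathbf x_i)^2=(1+O(m^{-\kappa/5}))N\|h\|_\mu^2$.*

*(ii) For $h\in\mathcal S$, the numbers $\sum_i(h-f_0)(\mathbf x_i)^2$ and $N\|h-f_0\|_\mu^2$ differ negligibly whenever either is at most $m^{1+o(1)}$.*

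*(iii) For $\rho\in\{U_j,2U_j,4U_j,\dots\}$ with $\rho\le2N^{A+1}$,*
$$\|\mathbf G_{j,\rho}\|\le C(N+\rho^{E_j})\log N,\qquad\operatorname{tr}\mathbf G_{j,\rho}\asymp N\rho^{E_j}.$$

*Proof.* We use the matrix Chernoff bound [13]. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, whose expectation has extreme eigenvalues $\lambda_-$ and $\lambda_+$. Its smallest eigenvalue is below $(1-t)\lambda_-$ with probability at most $d\exp(-t^2\lambda_-/2L)$. Its largest is above $(1+t)\lambda_+$ with probability at most $d\exp(-t^2\lambda_+/((2+t)L))$.

Apply this to outer products of orthonormal features at the inputs. If $h\in\mathcal S$ then $Q_jh\in V_j(U_j)$, so (A3) gives $L\le Cm^{1+\eta}$ for a $\mu$-orthonormal basis of $\mathcal S$. This proves (i). For $V_j(\rho)$ we have $L\le C\rho^{E_j}$, $\lambda_+\asymp N$ and $d\le N^C$, which gives the norm bound in (iii). The trace is a sum of $N$ independent terms of mean $\asymp\rho^{E_j}$ and size $O(\rho^{E_j})$, so Hoeffding's inequality applies. A union bound covers the $O(\log N)$ radii.

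Markov's inequality gives $|\mathbf f|\le N$, and shows that the functions in (4) have negligible sums of squares at the inputs. Subtracting them from $f_0$ leaves an element of $\mathcal S$, so (ii) follows from (i). ∎

One consequence of (i) is used repeatedly. For a covariance operator $T$ supported on $\mathcal S$, the ordered nonzero eigenvalues of its kernel matrix are within constant factors of those of $NT$.

**Claim 3.** *With probability tending to one, uniformly on $\Gamma$,*
$$-2\log p(\mathbf y)=N\log2\pi+|\boldsymbol\xi|^2+R+O\big(\sqrt{R\log N}+\log N\big).$$

*Proof.* Condition on the inputs. For symmetric $\mathbf M$, the Hanson–Wright inequality [14] gives $|\boldsymbol\xi^\top\mathbf M\boldsymbol\xi-\operatorname{tr}\mathbf M|\le C(\|\mathbf M\|_F\sqrt t+\|\mathbf M\|t)$ with probability at least $1-2e^{-t}$. If $\mathbf M$ is $N^C$-Lipschitz on $\Gamma$, a union bound over a grid of polynomial size gives, uniformly,
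$$|\boldsymbol\xi^\top\mathbf M\boldsymbol\xi-\operatorname{tr}\mathbf M|\le C\big(\|\mathbf M\|_F\sqrt{\log N}+\|\mathbf M\|\log N+1\big). \tag{8}$$
By (A3), the kernels and their hyperparameter derivatives are polynomially bounded on $\Gamma$. So $\mathbf S$ and $\boldsymbol\alpha$ are $N^C$-Lipschitz. The same grid gives $|\boldsymbol\alpha^\top\boldsymbol\xi|\le C(|\boldsymbol\alpha|\sqrt{\log N}+1)$.

The error term in the claim is exactly $2\boldsymbol\alpha^\top\boldsymbol\xi-(\boldsymbol\xi^\top\mathbf S\boldsymbol\xi-\operatorname{tr}\mathbf S)$. Now use $|\boldsymbol\alpha|^2\le F$, $\|\mathbf S\|_F^2\le2\Psi$ and $\|\mathbf S\|\le1$. ∎

From here on we work on these events. Using primes for any competing hyperparameters, which may depend on the data, the fitted ones satisfy
$$R\le R'+\mathrm{neg}\qquad\text{whenever }R'\le m^{1+o(1)}. \tag{9}$$

### B.3 High frequencies

The next claim shows that very short lengthscales cannot be exploited. Put $\bar f_j=(\tilde f_j)_{\le U_j}$ and $\bar f=\sum_j\bar f_j\in\mathcal S$.

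**Claim 4.** *With probability tending to one, the following hold for all hyperparameters with $R\le m^{1+o(1)}$.*

*(i) $\|\mathbf K^{out}\|\le m^{-\eta/3}$ and $\operatorname{tr}[(\mathbf K^{out})^2]\le4\Delta$.*

*(ii) Each $\tilde f_j-\bar f_j$ is negligible, and $N\|\bar f-f_0\|_\mu^2+\sum_j\|\bar f_j\|_j^2\le F+\mathrm{neg}$.*

*(iii) $N\|\hat f_j-\tilde f_j\|^2\le C(\Delta+\log N)$ for every $j$.*

*Proof.* Fix $j$ and a radius $\rho$ from Claim 2(iii). Put
$$n_\rho=\min(N,\rho^{E_j})\ge m^{1+\eta},\qquad z=\sigma_j(\rho)(1+\rho^{E_j}/N).$$
The matrix $\mathbf H=c\,\sigma_j(\rho)\mathbf G_{j,\rho}/N$ satisfies $\mathbf H\preceq\mathbf K$. It has rank at most $Cn_\rho$, trace $\asymp zn_\rho$ and norm at most $Cz\log N$.

Any $0\preceq\mathbf H'\preceq\mathbf K$ of norm at most one gives $\Delta\ge(\operatorname{tr}\mathbf H')^2/(4\operatorname{rank}\mathbf H')$. If $\|\mathbf H\|>1$, taking $\mathbf H'=\mathbf H/\|\mathbf H\|$ gives $\Delta\ge cn_\rho/\log^2N$, which contradicts $\Delta\le2R$. We may therefore take $\mathbf H'=\mathbf H$, and obtain $z^2n_\rho\le C\Delta$. Hence
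$$z\le m^{-\eta/2+o(1)},\qquad\sigma_j(\rho)^2\rho^{E_j}\le C\Delta. \tag{10}$$
The second bound also holds after summing over the dyadic radii. Indeed, consecutive terms have ratio $2^{E_j}\exp(-6\ell_j^2\rho^2)$, which decreases in $\rho$ and lies in $[1/2,3/2]$ only boundedly often. So the sum is at most a constant times its largest term.

Split $k_j^{out}$ into bands $(\rho,2\rho]$. The bands with $\rho>N^{A+1}$ have $\sigma_j(\rho)\le N^{A+1}\exp(-\rho^2N^{-2A})$. By (A3), they contribute exponentially small amounts to all the bounds below.

(i) A band has kernel matrix at most $C\sigma_j(\rho)\mathbf G_{j,2\rho}/N$, whose norm is at most $Cz\log N$. Summing (10) over $O(\log N)$ bands gives the norm bound. The trace bound then follows from $\mathbf K^{out}\preceq\mathbf K$.

(ii) The first statement follows from (5) and (10). The residual vector of $\bar f$ is $(\mathbf I+\mathbf K^{out})\boldsymbol\alpha$, and $\|\bar f_j\|_j\le\|\tilde f_j\|_j$. Now apply (i), (6) and Claim 2(ii).

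(iii) Let $Z=k(\cdot,X)(\mathbf I+\mathbf K)^{-1}$, a map from $\mathbb R^N$ to $L^2$, so that $Z\boldsymbol\xi=\sum_j(\hat f_j-\tilde f_j)$. Splitting $k(\cdot,X)$ gives $Z=Z^{in}+Z^{out}$. The first part maps into $\mathcal S$, and its values at the inputs are given by $\mathbf S-\mathbf K^{out}(\mathbf I+\mathbf K)^{-1}$. By (i) and Claim 2(i),
$$N\|Z^{in}\|_F^2\le C\Delta,\qquad N\|Z^{in}\|^2\le C.$$
For any vector $\mathbf c$, the band $(\rho,2\rho]$ of $k_j(\cdot,X)\mathbf c$ has squared norm at most $C(\sigma_j(\rho)/N)^2\,\mathbf c^\top\mathbf G_{j,2\rho}\mathbf c$. Summing with (10) gives
$$N\|Z^{out}\|_F^2\le C\Delta+o(1),\qquad N\|Z^{out}\|^2=o(1).$$
Applying (8) to the $N^C$-Lipschitz family $\mathbf M=NZ^*Z$ now gives $N\|Z\boldsymbol\xi\|^2\le C(\Delta+\log N)$.

It remains to rule out cancellation between components. At a fixed frequency, the components of $Z\boldsymbol\xi$ are $\lambda_jB_j\phi$, for scalars $\lambda_j\ge0$ and a common function $\phi$. Pairing their sum with $\Pi_i\phi$, and using (A1) and the nesting, gives
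$$\lambda_i\|\Pi_i\phi\|\le C\Big\|\sum_j\lambda_jB_j\phi\Big\|+C\sum_{j>i}\lambda_j\|\Pi_j\phi\| .$$
By downward induction on $i$, each component has norm at most a constant times that of the sum. Square this and add over frequencies. ∎

## C The fitted spectrum

We first construct cheap hyperparameters that fit a given function. We then show that the function can be chosen to match the accuracy of any good fit.

Call $h\in V_J$ *admissible* if $N\|h-f_0\|^2\le m^{1+o(1)}$ and $(Q_jh)_{>L_j}$ is negligible for all $j\ne b$. By (4), $f_0$ is admissible. Write $h^r=h-(Q_bh)_{>r}$.

Sums over the *modes* of a space run over an orthonormal basis whose elements each have a single frequency. By (A2) and summation by parts, over the modes of either $V_b$ or $Q_bV_b$,
$$\sum_{\omega\le r}(1-\omega^2/r^2)\sim\chi r^E. \tag{11}$$

**Claim 5.** *For admissible $h$ and $r=m^{1/E+o(1)}$, some point of $\Gamma$ has*
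$$F'\le N\|h^r-f_0\|_\mu^2+\mathrm{neg},\qquad\Psi'\le(1+C\eta)\,\chi u\,r^E\log m .$$

*Proof.* For $j\ne b$, take $\theta_j=1$ and $\ell_j=1/L_j$. Choose $\theta_b$ and $\ell_b$ so that
$$\sigma_b(\omega)=m^{u'(1-\omega^2/r'^2)},\qquad u'=u+2\kappa\eta,\qquad r'=(1+\eta)r .$$
These values lie in $\Gamma$.

In (6), use $h_j=(Q_jh)_{\le L_j}$ for $j\ne b$, and $h_b=(Q_bh)_{\le r}$. If $b<J$, move the frequencies up to $L_{b+1}$ from $h_b$ to $h_{b+1}$, which is allowed because $V_b\subset V_{b+1}$. The sum lies in $\mathcal S$ and differs negligibly from $h^r$. Also $N\|h^r-f_0\|^2\le m^{1+o(1)}$ by (3). So Claim 2(ii) gives the required bound on the squared residuals.

The RKHS norms are negligible. For $j\ne b$ they are bounded, by (5). For $j=b$, split at the frequency $r/\sqrt{\log m}$.

- Below it, $\sigma_b\ge cm^{u'}$, while (3) gives $N\|h_b\|^2\le m^{1+\kappa-\kappa q(1-\eta)+o(1)}\le m^{1+u+\kappa\eta+o(1)}$.
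- Above it, and up to $r$, we have $\sigma_b\ge m^{u'\eta}$, while this part of $h_b$ has $N\|\cdot\|^2\le m^{1+o(1)}$.

In both cases (5) gives a negligible cost.

For the penalty, use $\Psi'\le\sum_j\log\det(\mathbf I+\mathbf K_j')$. The out parts have trace $o(1)$. By Claim 2(i), the $j$th in part contributes at most $\sum\log(1+C\sigma_j(\omega))$, summed over the modes of $V_j$. For $j\ne b$ this is at most $m^{1-\eta+o(1)}$, which is negligible. For $j=b$ it is at most $(\chi+o(1))u'r'^E\log m+O(r^E)$, by (11). ∎

The next step handles non-uniform inputs, for which different frequencies and layers need not be orthogonal.

**Claim 6.** *If $R\le m^{1+o(1)}$, there is an admissible $h$ such that*
$$N\|h-f_0\|_\mu^2\le N\|\bar f-f_0\|_\mu^2+\mathrm{neg}$$
*and $(Q_bh-Q_b\bar f_b)_{>2U_{b+1}}$ is negligible.*

*Proof.* Let $\zeta=\bar f-f_0$, so that $N\|\zeta\|^2\le m^{1+o(1)}$ by Claim 4(ii). We will choose cuts $\rho_1\in[U_{b+1},2U_{b+1}]$ and $\rho_2\in[U_b,2U_b]$, omitting the lower cut if $b=J$. Let $\zeta'$ be the part of $\zeta$ with frequencies in $(\rho_1,\rho_2]$, and set $h=f_0+\zeta'$.

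Let $U=U_{\min(b+1,J)}$ and $W=\sqrt U$. By averaging over the cuts, we can choose them so that the frequencies within $W$ of a cut carry at most a fraction $CW/U$ of $\|\zeta\|^2$. Since $\mu$ is Hölder continuous, a Fejér mean $\mu_W$ with frequencies at most $W$ has $\|\mu-\mu_W\|_\infty\le CW^{-\tau}$ for some $\tau>0$. Only frequencies within $W$ of a cut contribute to $\int\zeta'(\zeta-\zeta')\mu_W$. Therefore
$$\|\zeta'\|_\mu^2\le\|\zeta\|_\mu^2-2\langle\zeta',\zeta-\zeta'\rangle_\mu\le\|\zeta\|_\mu^2+C\big(W^{-\tau}+\sqrt{W/U}\big)\|\zeta\|^2 .$$
This proves the inequality. We now check the layers.

- For $j>b$, the function $Q_j\bar f$ has no frequencies above $\rho_1$. So $Q_jh$ is $Q_jf_0$ with a band deleted.
- For $j<b$, we have $L_j>\rho_2$. So $Q_jh$ and $Q_jf_0$ agree above $L_j$.
- Above the lower cut, $Q_bh$ agrees with $Q_b\bar f_b+(Q_bf_0)_{>\rho_2}$.

The remaining statements follow from (4). ∎

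**Claim 7.** *At the fitted hyperparameters, $R\le m^{1+o(1)}$ and $s:=N\theta_b=m^{u+o(1)}$. The solution of $\sigma_b(\hat r)=1$ satisfies $\hat r=m^{1/E+o(1)}$. Moreover,*
$$\Psi\sim\Psi(\mathbf K_b)\sim\chi u\,\hat r^E\log m,\qquad\Delta=o(\Psi),\qquad\Psi(\mathbf K_j)=o(\Psi)\quad(j\ne b).$$

*Proof.* Claim 5 with $h=f_0$ and $r=m^{1/E}$, together with (9), gives $R\le m^{1+o(1)}$. So Claims 4 and 6 apply.

*The kernel must fit its layer.* Above $U_{b+1}$, only $\bar f_b$ contributes to $Q_b\bar f$. Hence
$$\|(Q_bf_0)_{>\rho}\|\le\|\bar f-f_0\|+\|(\bar f_b)_{>\rho}\|\qquad(\rho\ge U_{b+1}). \tag{12}$$
At $\rho=U_{b+1}$, $N$ times the square of the left side is at least $m^{1+u-\kappa\eta+o(1)}$. This dominates $N\|\bar f-f_0\|^2\le m^{1+o(1)}$. With (5), we get
$$CsF\ge N\|\bar f_b\|^2\ge m^{1+u-\kappa\eta+o(1)},\qquad s\ge m^{u-\kappa\eta+o(1)}. \tag{13}$$
So $\hat r$ exists, and $\sigma_b(\omega)=s^{1-\omega^2/\hat r^2}$. By (5),
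$$(\bar f_b)_{>(1+\eta)\hat r}\ \text{ is negligible.} \tag{14}$$
At $\rho=\max(\hat r,U_{b+1})$, equations (12) and (5) give $N\|(Q_bf_0)_{>\rho}\|^2\le m^{1+o(1)}$. By (3), this forces $\rho\ge m^{1/E-o(1)}$. As $U_{b+1}$ is smaller than this, $\hat r\ge m^{1/E-o(1)}$.

*A lower bound on the penalty.* By (A1), $NT^{in}\succeq c\sum_j\sigma_j(\omega)\mathbf 1_{\omega\le U_j}Q_j$. The terms on the right act on orthogonal spaces. By Claim 2(i), the ordered eigenvalues of $\mathbf K$ therefore dominate the combined list of the numbers $c\sigma_j(\omega)$, over the modes of all the spaces $Q_jV_j(U_j)$.

Let $\Lambda_j$ be the sum of $\psi(c\sigma_j(\omega))$ over the modes of $Q_jV_j(U_j)$. Then $\Psi\ge\sum_j\Lambda_j$, and in the same way $\Psi(\mathbf K_b)\ge\Lambda_b$. Since $\Lambda_b\ge c\min(\hat r,U_b)^E$, we obtain $\hat r=m^{1/E+o(1)}$. Layer $b$ has $d=O(\hat r^E)$ modes up to frequency $\hat r$. By (11) and $\psi(t)\ge\log t-1$, their contribution $\Lambda^\circ$ to $\Lambda_b$ satisfies
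$$\Psi\ge\Psi(\mathbf K_b)\ge\Lambda^\circ\ge(\chi+o(1))\,\hat r^E\log s. \tag{15}$$

*An upper bound on the penalty.* Apply Claim 5 to the $h$ of Claim 6, with $r=(1+\eta)\hat r$. By Claim 6 and (14), $h-h^r$ is negligible. So $F'\le F+\mathrm{neg}$ by Claim 4(ii), and (9) gives
$$\Psi\le\Psi'+\mathrm{neg}\le(1+C\eta)\,\chi u\,\hat r^E\log m. \tag{16}$$
Together, (13), (15) and (16) give $|\log s/\log m-u|\le C\eta$ and $\Lambda^\circ\ge(1-C\eta)\Psi$.

*The other kernels.* It follows that $\Lambda_j\le C\eta\Psi$ for $j\ne b$. The largest $d$ eigenvalues of $\mathbf K$ contribute at least $\Lambda^\circ$ to $\Psi$, so
$$\Delta\le d+2(\Psi-\Lambda^\circ)\le C\eta\Psi .$$
By (A2), $\dim V_j(\rho)\le2\dim Q_jV_j(\rho)+C$ for all $\rho$. As $\sigma_j$ is decreasing and at most $N^{A+1}$, summation by parts and Claim 2(i) give $\Psi(\mathbf K_j^{in})\le C(\Lambda_j+\log N)$. Claim 4(i) gives $\Psi(\mathbf K_j^{out})\le2\Delta$. By (7), $\Psi(\mathbf K_j)\le C\eta\Psi$.

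The quantities in the claim do not depend on $\eta$, which can be taken arbitrarily small. ∎

## D Proofs of the main results

By Claims 4(iii) and 7, the noise in each fitted component satisfies
$$N\|\hat f_j-\tilde f_j\|^2=o(\Psi),\qquad\Psi=m^{1+o(1)}. \tag{17}$$

### D.1 Theorem 1

(a) Claim 4(ii) and (17) give $N\|\hat f-f_0\|^2\le m^{1+o(1)}$, and $m/N=N^{-2\beta/(2\beta+E)}$.

(b) We have $\ell_b=\sqrt{\log s}/\hat r\to0$. By (A1), (A2) and Claim 7,
$$v_b\asymp\theta_b\ell_b^{-E}=m^{1+u+o(1)}/N=m^{-\kappa q+o(1)}=N^{-2\beta q/(2\beta+E)+o(1)}.$$
Equation (5) gives $N\|\tilde f_b\|^2\le CsF\le m^{1+u+o(1)}$. Equation (13), with $\eta$ arbitrarily small, gives the matching lower bound. As $u>0$, the noise (17) is of smaller order.

(c) Keep the fitted $\theta_J$ and $\ell_J$, and give the other kernels the hyperparameters used in Claim 5. Their log determinants are negligible, so (7) gives $\Psi'\le\Psi+\mathrm{neg}$.

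Take $h$ from Claim 6. In (6), use $h_J=Q_J\bar f_J$ and $h_j=(Q_jh)_{\le L_j}$ for $j<J$. Their sum lies in $\mathcal S$ and differs negligibly from $h$. Since $B_J=\Pi_J$,
$$\|h_J\|_J^2=\|\bar f_J\|_J^2-\|\Pi_{J-1}\bar f_J\|_J^2 .$$
Claims 2(ii), 4(ii) and 6 therefore give $F'\le F-\|\Pi_{J-1}\bar f_J\|_J^2+\mathrm{neg}$. By (9), $\|\Pi_{J-1}\bar f_J\|_J^2$ is negligible.

Here $u=\kappa$, so $\theta_J=m^{-1+o(1)}$, and (5) gives $\|\Pi_{J-1}\bar f_J\|\to0$. By Claim 4(ii) and (17), $\Pi_{J-1}\hat f_J\to0$ as well. Finally, (a) gives $Q_J\hat f_J=Q_J\hat f\to Q_Jf_0$. Thus $\hat f_J\to Q_Jf_0$, and the other components sum to $\hat f-\hat f_J\to\Pi_{J-1}f_0$.

(d) This is contained in Claim 7. ∎

### D.2 The corollary

The two cases are $b=2$ and $b=1$. Only the ratio of variances for $b=1$ remains to be shown.

By the proofs of (a) and (b), $\|\tilde f_2-f_0\|^2\le m^{-\kappa q+o(1)}$. Since $\|\tilde f_2\|^2\le C\theta_2F$, we get $\theta_2\ge m^{-1-o(1)}$. Also $\|(f_0)_{>L_2}\|^2\ge m^{-\kappa q(1-\eta)+o(1)}$, so $N\|(\tilde f_2)_{>L_2}\|^2\ge m^{1+u}$. By (5), $\sigma_2(L_2)\ge1$, which implies $\ell_2L_2\le C\sqrt{\log N}$. Hence
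$$v_2\ge c\,\theta_2\big(L_2/\sqrt{\log N}\big)^D\ge m^{-\eta-o(1)} .$$
Taking $\eta<\kappa q$ gives $v_1/v_2\to0$. ∎

### D.3 Theorem 2

The reduced model, with kernels $1,\dots,b$, satisfies our assumptions with the same $m$ and with $q$ replaced by zero. We mark its fitted quantities with the subscript "red".

(a) By Claim 7, $\Psi_{red}\sim\chi\kappa\,\hat r_{red}^E\log m=m^{1+o(1)}$. The function given by Claim 6 in the reduced model lies in $V_b$, so it is also admissible in the full model. Apply Claim 5 there with $r=(1+\eta)\hat r_{red}$. As in the proof of (16), this gives
$$F'\le F_{red}+\mathrm{neg},\qquad\Psi'\le(1+C\eta)(1-q)\Psi_{red}.$$
For small $\eta$, Claim 3 shows that the log marginal likelihood gains at least $q\Psi_{red}/4$. Since $R\ge0$ on $\Gamma$, the same claim bounds the gain by $R_{red}/2+\mathrm{neg}$. Both bounds are $m^{1+o(1)}$.

(b) The following argument applies to either model, with its own value of $q$. Define
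$$\Phi(r)=aNr^{-2\beta}+\chi u\,r^E\log m .$$
Its minimiser $r_*$ satisfies $r_*^{2\beta+E}=aN/(\chi(1-q)\log m)$. Since $\mu$ is uniform, equations (12) and (14) and Claim 4(ii) give
$$(1-C\eta)\,aN\hat r^{-2\beta}\le N\|\bar f-f_0\|^2\le F+\mathrm{neg}. \tag{18}$$
With Claim 7, this yields $R\ge(1-C\eta)\Phi(\hat r)$. Claim 5 with $h=f_0$ and $r=r_*$, together with (9), yields $R\le(1+C\eta)\Phi(r_*)$.

The ratio $\Phi(tr_*)/\Phi(r_*)$ is a fixed function of $t$, which has its only minimum at $t=1$ and diverges at $0$ and $\infty$. As $\eta$ is arbitrary, $\hat r\sim r_*$ and $R\sim\Phi(r_*)$. Subtracting $\Psi$ gives $F\sim aNr_*^{-2\beta}\asymp\Psi$. By (18), Claim 4(ii) and (17),
$$\|\hat f-f_0\|^2\sim a\left(\frac{\chi(1-q)\log m}{aN}\right)^{2\beta/(2\beta+E)} .$$
Dividing by the same expression with $q=0$ gives the stated factor. ∎
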